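# The Running-Time Exponent of the Dirichlet Kernel Calibration Error Estimator under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The leave-one-out Dirichlet kernel estimator of the $L_p$ canonical calibration error takes $\mathcal O(n^2)$ kernel evaluations on $n$ predictions. We determine how far this cost can be reduced. Let the number of classes $K=n^{o(1)}$ satisfy $K\log(\log^* n)/\log n\to c\in[0,\infty]$, where $\log^*$ is the iterated logarithm. For logits and bandwidth given with $\mathcal O(\log n)$ bits, we compute the estimator to any inverse-polynomial accuracy in time $n^{1+\min(c,1)+o(1)}$, and in time $n\,\mathrm{polylog}\,n$ for fixed $K$. Under the Strong Exponential Time Hypothesis (SETH), this exponent is optimal for every $c>0$, at accuracy $1/n$ and bandwidths $h\le(\log n)^{-3}$.

The value $c=1$ is also an unconditional statistical threshold. For $c<1$, a suitable bandwidth makes the estimator uniformly consistent over Lipschitz calibration maps and predicted probabilities of at least $e^{-n}$. For $c>1$, there are perfectly calibrated classifiers on which it reports a constant error at every bandwidth, with probability tending to one.

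## 1 Introduction

A classifier is canonically calibrated if the distribution of the label, given the whole vector of predicted probabilities, equals that vector. Popordanoska, Sayer and Blaschko (2022) measure departures from this property with a leave-one-out Dirichlet kernel estimator, $ECE^{KDE}$. It is differentiable, so it serves both as a metric and as a training penalty. Evaluating it directly compares every pair of predictions. Its authors regard this quadratic cost as intrinsic to density-based estimators of calibration error, and they argue that the estimator scales to more classes than binning does.

We study both statements in the worst case. Both turn out to be governed by the quantity $(\log^* n)^K$. Up to a factor $2^{\mathcal O(K)}$, it counts the predictions that can be close to one common point in Kullback–Leibler (KL) divergence while being far from one another. In Euclidean space the corresponding count is $2^{\mathcal O(K)}$. The excess comes from the faces of the simplex, where probabilities must be resolved on a tower of scales. Table 1 summarizes the consequences.

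**Table 1:** Results when $(\log^* n)^K=n^{c+o(1)}$. Times are for accuracy $1/n$. Consistency is uniform over the class of Section 5.

| | $c=0$ | $0<c<1$ | $1<c<\infty$ |
|---|---|---|---|
| Time, upper bound | $n^{1+o(1)}$ | $n^{1+c+o(1)}$ | $n^{2+o(1)}$ |
| Time, lower bound under SETH | – | $n^{1+c-o(1)}$ | $n^{2-o(1)}$ |
| Time with a Gaussian kernel | $n^{1+o(1)}$ | $n^{1+o(1)}$ | $n^{1+o(1)}$ |
| $ECE^{KDE}$ consistent for some bandwidth | yes | yes | no |
| Binned estimator consistent | yes | yes | yes |

This paper makes four contributions.

1. We give covering and packing bounds for the KL divergence that account for the boundary of the simplex (Section 3).
2. We prove a SETH lower bound on the time needed to evaluate $ECE^{KDE}$ (Theorem 4.2).
3. We give a deterministic algorithm with the matching exponent. For $p>1$ it also returns the gradient (Theorem 4.4).
4. We show that uniform consistency has the same threshold, $c=1$ (Theorem 5.1).

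The results are asymptotic. Since $\log^* n\le4$ for any real dataset, the $n^{o(1)}$ factors matter at practical sizes, and we do not claim a practical speed-up.

## 2 Related Work

**Calibration error estimation.** Hu et al. (2024) compute the binary smooth calibration error in nearly linear time. Gopalan et al. (2024) show that auditing canonical calibration needs exponentially many samples in $K$. Theorem 5.1 shows that the Dirichlet estimator needs more than $e^{\mathcal O(K)}$ samples in the worst case. Zhou et al. (2026) observe empirically that likelihood-based selection often gives very small bandwidths, and that the Dirichlet kernel can do worse than a Gaussian kernel when there are many classes.

**Fast kernel summation and attention.** Local polynomial expansion of an exponential kernel goes back to the fast Gauss transform (Greengard and Strain, 1991). The weights of $ECE^{KDE}$ form a softmax attention matrix with the diagonal removed. Alman and Song (2023) compute attention in almost linear time when the entries are small. For large entries in fixed dimension $d$, Gupta et al. (2026) obtain time $\tilde{\mathcal O}(n^{2-1/d})$, and Huang and Chen (2026) match the best known bounds for maximum inner product. We follow Gupta et al. in discarding negligible terms, expanding the rest, and summing by range searching. The structure of the Dirichlet kernel lets us use boxes in place of their half-spaces. This gives exponent $1$ in every fixed dimension.

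**Fine-grained lower bounds.** Under SETH, maximum inner product and attention need quadratic time in every efficiently constructible superconstant dimension (Williams, 2018; Chen, 2020; Gupta et al., 2026; Saha et al., 2026). These reductions choose queries and keys separately. In $ECE^{KDE}$ each prediction plays both roles, and our algorithm shows that this changes the answer. Williams (2018) also proves quadratic hardness of Euclidean all-nearest-neighbours in dimension $\omega(\log n)$. Our Lemma 4.1 is a blockwise variant of his dimension reduction. Using codes to keep points of the same kind apart is also a known device (see Karthik and Manurangsi, 2019). The new ingredient is a KL code that is superexponentially large in its length, which gives quadratic hardness with $o(\log n)$ classes.

**Geometry of the KL divergence.** Abdullah et al. (2012) give approximate nearest-neighbour algorithms for decomposable Bregman divergences, with constants that depend on restricting the domain. Tang (2022) and Compton et al. (2026) cover the simplex by KL balls with freely chosen centres. We need cells in which any two members are close, and this requirement produces the iterated logarithm. We use the cells to bound in-degrees, as packing arguments do in Euclidean all-nearest-neighbours algorithms (Vaidya, 1989).

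## 3 Methods

Let $z_i=f(x_i)$, $i=1,\dots,n$, be predictions in the interior of the simplex on $K\ge2$ classes, with one-hot labels $y_i\in\{e_1,\dots,e_K\}$. Fix a rational $p\ge1$. The estimand is $\operatorname{CE}_p^p=\mathbb E\|\eta(z)-z\|_p^p$, where $\eta(z)=\mathbb E[y\mid z]$ is the calibration map.

**Definition 3.1** ($ECE^{KDE}$; Popordanoska et al., 2022). For a bandwidth $h>0$, put $m=1/h$ and

$$k_{\rm Dir}(z_j;z_i)=\frac{\Gamma(m+K)}{\prod_k\Gamma(mz_{ik}+1)}\prod_k z_{jk}^{mz_{ik}},\qquad \pi_{ij}=\frac{k_{\rm Dir}(z_j;z_i)}{\sum_{l\ne j}k_{\rm Dir}(z_j;z_l)}\quad(i\ne j).$$

The estimator is

$$\widehat E=\frac1n\sum_{j=1}^n\|\hat\eta_j-z_j\|_p^p,\qquad \hat\eta_j=\sum_{i\ne j}\pi_{ij}y_i .$$

This is the version without de-biasing terms, which that paper uses for training. We call $j$ the *target* and $i$ the *source*. We will use that $\|\cdot\|_p^p$ is $p$-Lipschitz for the $\ell_1$ norm on $[-1,1]^K$.

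Logarithms are natural, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. Whenever $c$ appears, we assume that $K=K(n)=n^{o(1)}$ is computable in time $\mathcal O(n)$ and that

$$\frac{K\log(\log^*n)}{\log n}\longrightarrow c\in[0,\infty].$$

Algorithms run on a word RAM. They receive the labels, the logits and $h$. The logits and $h$ are fixed-point numbers with $\mathcal O(\log n)$ bits, so probabilities can be as small as $\exp(-n^{\mathcal O(1)})$.

**The kernel as a divergence.** Let $d(x\|y)=x\log(x/y)-x+y$, with $d(0\|y)=y$, and let $D(u\|u')=\sum_kd(u_k\|u'_k)$. The function $D$ is homogeneous of degree one, and it equals $\operatorname{KL}$ on probability vectors. The inequality $\log t\le t-1$ gives

$$(\sqrt x-\sqrt y)^2\le d(x\|y)\le (x-y)^2/y. \tag{1}$$

Put $u_i=mz_i$ and $D_{ij}=D(u_i\|u_j)=m\operatorname{KL}(z_i\|z_j)$. Let $s(x)=\log\Gamma(x+1)-x\log x+x$ and $S_i=\sum_ks(u_{ik})$. Substituting into Definition 3.1 gives

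$$w_{ij}:=\frac{k_{\rm Dir}(z_j;z_i)}{k_{\rm Dir}(z_j;z_j)}=e^{-D_{ij}+S_j-S_i},\qquad \pi_{ij}=\frac{w_{ij}}{Z_j},\qquad Z_j=\sum_{i\ne j}w_{ij}. \tag{2}$$

**Proposition 3.2.** *The function $s$ is increasing, and $|s(x)-s(y)|\le\frac12|\log(x/y)|$. Moreover,*

$$e^{-3D_{ij}/2-2K}\le w_{ij}\le e^{-D_{ij}/2+2K}. \tag{3}$$

*Proof.* The digamma function satisfies $\log x-1/x<\psi(x)<\log x-1/(2x)$ and $\psi(x+1)=\psi(x)+1/x$. Hence $s'(x)=\psi(x+1)-\log x$ lies in $(0,1/(2x))$, which proves the first sentence. Also $s'(x)<\log(1+1/x)\le x^{-1/2}$. By Cauchy–Schwarz and (1),

$$|S_i-S_j|\le2\sum_k|\sqrt{u_{ik}}-\sqrt{u_{jk}}|\le2\sqrt{KD_{ij}}\le D_{ij}/2+2K.\qquad\square$$

**Covering and packing.** The next proposition gives our upper bounds, and the one after it gives our lower bounds.

**Proposition 3.3** (Covering). *Let $R,\xi>0$ and $\Lambda=\max\{1,\log^*(R/(K\xi))\}$. There is a partition of $[\xi,\infty)^K$ into cells such that:*

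1. *$D(u\|u')\le R$ whenever $u$ and $u'$ lie in the same cell;*
2. *for all $v\in[0,\infty)^K$ and $A\ge1$, the set $\{u:D(v\|u)\le AR\}$ meets at most $(28\sqrt A\,\Lambda)^K$ cells.*

*Proof.* By homogeneity we may assume $R=K$. The cells are products of intervals on each of which $d\le1$.

Above $1/9$, use the intervals $[j^2/9,(j+1)^2/9)$ for $j\ge1$. On these, (1) gives $d\le(2j+1)^2/(9j^2)\le1$.

Below $1/9$, put $t_0=9$ and $t_{l+1}=e^{t_l}$, and use the intervals $[1/t_{l+1},1/t_l)$. Let $x,y$ lie in one of them. If $x\le y$, then $d(x\|y)\le y\le1$. If $x>y$, then $d(x\|y)\le x\log(1/y)\le t_l^{-1}t_l=1$. Since $t_\Lambda\ge1/\xi$, at most $\Lambda$ of these intervals are needed.

Now let $D(v\|u)\le AK$. By (1) and Cauchy–Schwarz,

$$\sum_k\bigl|\lfloor3\sqrt{u_k}\rfloor-\lfloor3\sqrt{v_k}\rfloor\bigr|\le3\sqrt A\,K+K\le4\sqrt A\,K .$$

So the integer vector $(\lfloor3\sqrt{u_k}\rfloor)_k$ takes at most $2^K\binom{\lfloor4\sqrt AK\rfloor+K}{K}\le(28\sqrt A)^K$ values. Each value corresponds to at most $\Lambda^K$ cells. $\square$

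**Proposition 3.4** (Packing). *Let $n$ be sufficiently large, $L=\lfloor\frac12\log^*n\rfloor$ and $M\ge1$. There are a set $\mathcal T$ of probability vectors on $M+1$ classes, called tags, and a probability vector $o$ such that:*

1. *$|\mathcal T|\ge(L/4)^M/(ML)$, and all entries of $o$ and of the tags are at least $1/(M\log n)$;*
2. *every tag $\sigma$ satisfies $o_k\le\sigma_k$ for $k\le M$, and $\sigma_{M+1}\le o_{M+1}\le2\sigma_{M+1}$;*
3. *$\operatorname{KL}(\sigma\|\sigma')\ge L/2$ for all distinct tags $\sigma,\sigma'$.*

*Consequently $\operatorname{KL}(o\|\sigma)\le\log2$, and $\operatorname{KL}(\sigma\|o)\ge L/2-\log2$ if $|\mathcal T|\ge2$. The tags can be listed in time $(4L)^M\operatorname{poly}(M\log n)$.*

*Proof.* Put $t_1=L^3$ and $t_{l+1}=\exp(t_l^2)$. Since $3t_{l+1}^2\le\exp(3t_l^2)$, we have $\log^*t_L\le L-1+\log^*(3L^6)<\log^*(\log n)$ for large $n$. Hence $t_L<\log n$. For $l<l'$,

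$$d(1/t_l\,\|\,1/t_{l'})\ge\frac{t_l^2-\log t_l-1}{t_l}\ge\frac{L^3}2. \tag{4}$$

Among the words $\omega\in\{1,\dots,L\}^M$, keep those with the most common coordinate sum. At least $L^M/(ML)$ remain. From these, greedily select words at mutual Hamming distance at least $M/L$, as in the Gilbert–Varshamov bound. Each selection deletes at most $2^ML^{M/L}\le4^M$ words. This gives the stated size and running time.

Map each selected word to the vector $\sigma$ with $\sigma_k=1/(Mt_{\omega_k})$ for $k\le M$. The remaining mass, which is at least $1/2$, goes to the last class. Define $o$ in the same way from the word $(L,\dots,L)$. Claims 1 and 2 follow.

Let $\omega\ne\omega'$ be selected, and suppose that $\omega_k<\omega'_k$ at exactly $J$ positions. The two sums agree, so $\omega_k>\omega'_k$ at no more than $(L-1)J$ positions. Therefore $LJ\ge M/L$. Since $d\ge0$, inequality (4) gives

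$$\operatorname{KL}(\sigma\|\sigma')\ge\frac JM\cdot\frac{L^3}2\ge\frac L2 .$$

The two consequences follow because $o\le2\sigma'$ coordinatewise for every tag $\sigma'$. $\square$

## 4 Computational complexity of $ECE^{KDE}$

### 4.1 Lower bound

We use the Orthogonal Vectors Hypothesis (OVH), which follows from SETH for randomized algorithms (Williams, 2005). It states that for every $\delta>0$ there is a $C$ with the following property. No bounded-error algorithm decides in time $\mathcal O(N^{2-\delta})$ whether two sets $X,X'\subset\{0,1\}^{\lfloor C\log N\rfloor}$ of size $N$ contain an orthogonal pair $x\in X$, $x'\in X'$.

We first shorten the vectors, so that almost all classes remain available for tags.

**Lemma 4.1.** *Fix $C$, and consider binary vectors of a given length at most $C\log n$. There are integers $r=\mathcal O(\log n/(\log\log n)^{1/3})$ and $W=(\log n)^{o(1)}$, an enumerable index set $\mathcal V$ of size $n^{o(1)}$, and maps $\phi$ and $\chi_\nu$ $(\nu\in\mathcal V)$ into $\{-W,\dots,W\}^r$, computable in time $\operatorname{polylog}n$, such that:*

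1. *the first coordinate of $\phi(x)$ is $0$, and that of $\chi_\nu(x')$ is $1$;*
2. *$\langle\phi(x),\chi_\nu(x')\rangle$ is always a nonnegative even integer;*
3. *this inner product is zero for some $\nu$ if and only if $\langle x,x'\rangle=0$.*

Appendix A.1 contains the proof.

**Theorem 4.2.** *Assume OVH. Let $c>0$, $a\in(0,1]$ and $1\le b<a+\min(c,1)$. No algorithm with running time $\mathcal O(n^b)$ approximates $\widehat E$ within $n^{-a}$ with probability at least $2/3$ on all inputs. This remains true for any prescribed bandwidth sequence $h(n)\le(\log n)^{-3}$ that has $\mathcal O(\log n)$ bits and is computable in time $\mathcal O(n)$, even if all predicted probabilities are at least $1/(5K\log n)$.*

*Proof.* Let $X,X'$ be an instance of Orthogonal Vectors with arbitrary fixed $C$, and put $n=4N$. We take $n$ large throughout.

*Step 1: parameters.* Choose constants $\beta$ and $c'$, independent of $C$, with

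$$b-1<\beta,\qquad 1-a+\beta<c'<\min(c,1).$$

Apply Proposition 3.4 with $M=\lceil c'\log n/\log L\rceil$. Since $L\to\infty$, it produces $n^{c'-o(1)}$ tags in time $n^{c'+o(1)}$. Put $\mu=\lceil n^{1-a}\log n\rceil$. Then

$$\mu\lceil n^\beta\rceil\le\min(|\mathcal T|,n/4).$$

Take $r$ and $W$ from Lemma 4.1. Since $r=o(M)$ and $c'<c$, we have $K\ge M+4r+4$.

*Step 2: inner products as divergences.* Let $H(t)=(1+t)\log(1+t)+(1-t)\log(1-t)$. For $\phi\in\{-W,\dots,W\}^r$, put $\alpha_k=\phi_k/(2W)$. Choose $\alpha'_k\in[0,\frac12]$ with $H(\alpha_k)+H(\alpha'_k)=H(\frac12)$. For $\phi$ and $\chi$ in this range, define probability vectors on $4r$ classes by

$$P(\phi)=\tfrac1{4r}\bigl(1+\alpha_k,\,1-\alpha_k,\,1+\alpha'_k,\,1-\alpha'_k\bigr)_{k\le r},\qquad Q(\chi)\propto\bigl(e^{-\chi_k/(2W)},\,e^{\chi_k/(2W)},\,1,\,1\bigr)_{k\le r}.$$

All vectors $P(\phi)$ have the same entropy. Hence, for some function $\kappa$,

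$$\operatorname{KL}(P(\phi)\|Q(\chi))=\kappa(\chi)+\frac{\langle\phi,\chi\rangle}{8rW^2}. \tag{5}$$

This divergence is less than $2$, because $P(\phi)\le\frac{3e}2Q(\chi)$ coordinatewise. Applying (1) to one coordinate also gives

$$\operatorname{KL}(P(\phi)\|P(\phi'))\ge\frac1{96rW^2}\qquad\text{for }\phi\ne\phi'. \tag{6}$$

*Step 3: the datasets.* Let $\lambda$ be the probability vector on $K-M-4r-1$ classes that begins with $\frac12,\frac14$ and spreads the remaining mass equally. Split $X'$ into $\mathcal O(n^{1-\beta})$ batches of size at most $\lceil n^\beta\rceil$. For each batch and each $\nu\in\mathcal V$, form a dataset of $n$ points of three kinds.

- *Keys.* For each $x\in X$, take two copies of $(\frac12\lambda,\frac14o,\frac14P(\phi(x)))$, with label $e_1$.
- *Probes.* For each $x'$ in the batch, take $\mu$ points $(\frac12\lambda,\frac14\sigma,\frac14Q(\chi_\nu(x')))$, with label $e_1$. All probes in the dataset receive different tags $\sigma$.
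- *Thresholds.* Fill the remaining positions, at least $n/4$ of them, with copies of $(\frac12\lambda,\frac14o,\frac14P(1,0,\dots,0))$, with label $e_2$.

Call a probe *matched* if $\langle\phi(x),\chi_\nu(x')\rangle=0$ for some $x\in X$. Define $y^*_j=e_1$ for keys and matched probes, and $y^*_j=e_2$ for thresholds and unmatched probes.

*Step 4: the weights.* Put $\gamma=1/(400rW^2)$. We claim that each target $j$ has a source $i\ne j$ such that

$$\operatorname{KL}(z_l\|z_j)\ge\operatorname{KL}(z_i\|z_j)+\gamma\qquad\text{for all }l\ne j\text{ with }y_l\ne y_j^*. \tag{7}$$

Suppose first that $j$ is a key or a threshold. Take $i$ to be another copy of it, at divergence zero. Keys and thresholds with the other label are at divergence at least $1/(384rW^2)$, by (6) and Lemma 4.1(1). Probes are at divergence at least $(L/2-\log2)/4$.

Suppose next that $j$ is a probe. All other probes are at divergence at least $L/8$, whereas keys and thresholds are at divergence at most $(\log2+2)/4<1$. By (5), the divergence of a key or threshold equals a term depending only on $j$, plus an inner product divided by $32rW^2$. This inner product is $1$ for thresholds and lies in $\{0,2,4,\dots\}$ for keys. So we take $i$ to be a key with inner product zero if $j$ is matched, and a threshold otherwise. This proves (7).

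As logits we use the numbers $\log z_{ik}$, rounded to accuracy $n^{-5}$. Rounding changes each divergence by $o(\gamma)$ and leaves all probabilities above $1/(5K\log n)$. Any two points have coordinate ratios $\mathcal O(\log n)$ on the last $M+1+4r$ classes, and $1+\mathcal O(n^{-5})$ on the others. Proposition 3.2 therefore gives $|S_l-S_i|=\mathcal O(\log n\log\log n)$, whatever the bandwidth.

Since $m\ge(\log n)^3$, we have $m\gamma\ge(\log n)^{2-o(1)}$. By (2), the sources in (7) satisfy

$$w_{lj}/w_{ij}\le\exp\bigl(-m\gamma/2+\mathcal O(\log n\log\log n)\bigr)\le n^{-4}.$$

Hence $\|\hat\eta_j-y_j^*\|_1\le2n^{-3}$ for every $j$.

*Step 5: reading off the answer.* Before rounding, every point has first two coordinates $\frac14$ and $\frac18$. Therefore

$$\|e_2-z_j\|_p^p-\|e_1-z_j\|_p^p=(\tfrac78)^p-(\tfrac34)^p+(\tfrac14)^p-(\tfrac18)^p=:\Delta>0 .$$

Let $E_0$ be the value that $\frac1n\sum_j\|y^*_j-z_j\|_p^p$ would take if no probe were matched. It can be computed in time $n^{1+o(1)}$, and

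$$\widehat E=E_0-\frac\Delta n\,\#\{\text{matched probes}\}+\mathcal O(n^{-3}).$$

The number of matched probes is either $0$ or at least $\mu$, and $\Delta\mu/n\ge\Delta n^{-a}\log n$. An approximation within $n^{-a}$ distinguishes the two cases. By Lemma 4.1, an orthogonal pair exists exactly when some dataset contains a matched probe.

Run the assumed algorithm $\mathcal O(\log n)$ times on each of the $n^{1-\beta+o(1)}$ datasets, and take medians. The total time is $n^{1+b-\beta+o(1)}$. The exponent $1+b-\beta$ is below $2$ and does not depend on $C$, which contradicts OVH. $\square$

For $c\ge1$, accuracy $n^{-1/2}$ thus already needs time $n^{3/2-o(1)}$. Some requirement on the accuracy is unavoidable. Averaging over $\mathcal O(\varepsilon^{-2})$ random targets gives accuracy $\varepsilon$ in time $n^{1+o(1)}\varepsilon^{-2}$.

### 4.2 A matching algorithm

Put $\Phi=(2+(\log n)/K)^K$. Then $\Phi\ge\max(2^K,\log n)$, and every binomial coefficient of the form $\binom{\mathcal O(K+\log n)}{\mathcal O(K)}$ is $\Phi^{\mathcal O(1)}$. We use the following form of multidimensional divide and conquer (Bentley, 1980). Appendix A.2 includes a proof.

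**Lemma 4.3.** *Given at most $n$ points and $n$ axis-parallel boxes in $\{1,\dots,n\}^K$, one can partition $\{(i,j):\text{point }i\text{ lies in box }j\}$ into product sets $I\times J$ in time $n\Phi^{\mathcal O(1)}$. The sum of $|I|+|J|$ over these sets is $n\Phi^{\mathcal O(1)}$.*

**Theorem 4.4.** *Let $2\le K\le n$, and let $\varepsilon$ be any fixed inverse power of $n$. A deterministic algorithm computes $\widehat E$ and all $\hat\eta_j$ within $\varepsilon$ in time*

$$n\,(\log^*n)^K\,\Bigl(2+\frac{\log n}K\Bigr)^{\mathcal O(K)} .$$

*For $p>1$, it also computes the gradient of $\widehat E$ with respect to all logits, with the same accuracy and time bound.*

*Proof.* We construct weights $\tilde w_{ij}$ such that

$$\sum_{i\ne j}|\tilde w_{ij}-w_{ij}|\le\varepsilon Z_j\qquad\text{for all }j. \tag{8}$$

They will be stored so that the normalized matrix and its transpose can be applied to a vector in the stated time. After decreasing $\varepsilon$ polynomially, this yields the $\hat\eta_j$ and $\widehat E$. Appendices A.3 and A.4 treat rounding errors and the gradient. Put $T=K+\lceil\log(n/\varepsilon)\rceil$.

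*Step 1: neighbourhoods made of boxes.* Let $R\ge T$ and $\tau=R/K$. Sort the points along each coordinate. The function $d(\cdot\|u_{jk})$ is convex. So for every $j,k$ and $l=0,\dots,K$, binary search finds an interval $I_l$ of the $k$-th sorted list with

$$\{i:d(u_{ik}\|u_{jk})\le(l+1)\tau\}\subseteq I_l\subseteq\{i:d(u_{ik}\|u_{jk})\le(l+2)\tau\}. \tag{9}$$

These intervals are nested. Define the $k$-th *level* of $i$ as the least $l$ with $i\in I_l$, or $\infty$ if there is none. Level $l$ implies $l\tau\le d(u_{ik}\|u_{jk})\le(l+2)\tau$. Let $N_j(R)$ consist of the indices whose $K$ levels sum to at most $K$. Then

$$\{i:D_{ij}\le R\}\subseteq N_j(R)\subseteq\{i:D_{ij}\le3R\}. \tag{10}$$

Each level set is a union of at most two intervals. Hence $N_j(R)$ is a disjoint union of at most $2^K\binom{2K}K\le8^K$ boxes. Applying Lemma 4.3 at most $8^K$ times partitions the relation $i\in N_j(R)$ into product sets, for any chosen set of targets. We can therefore count all these neighbourhoods in time $n\Phi^{\mathcal O(1)}$, and list them in additional time proportional to their total size.

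*Step 2: truncation.* Let $R_j$ be the least $R\in\{T,2T,4T,\dots\}$ for which $N_j(R)$ contains an index other than $j$. Since $D_{ij}\le n^{\mathcal O(1)}$, only $\mathcal O(\log n)$ scales occur, and Step 1 finds all the $R_j$.

By (3) and (10), we have $Z_j\ge e^{-7R_j}$, and $w_{ij}\le e^{-10R_j}$ for $i\notin N_j(24R_j)$. Setting the latter weights to zero costs at most $ne^{-3T}Z_j\le\varepsilon Z_j/4$.

*Step 3: targets with $R_j=T$.* For these targets, partition the relation $i\in N_j(24T)$ into product sets $I\times J$. On each of them, $D_{ij}\le72T$. Fix $i_0\in I$ and $j_0\in J$. Up to terms depending on a single index, $D_{ij}$ equals $-\langle u_i,\log u_j\rangle$. Hence

$$x_{ij}:=\langle u_i-u_{i_0},\,\log u_j-\log u_{j_0}\rangle=D_{ij_0}+D_{i_0j}-D_{ij}-D_{i_0j_0},\qquad w_{ij}=\frac{w_{ij_0}\,w_{i_0j}}{w_{i_0j_0}}\,e^{x_{ij}} .$$

In particular $|x_{ij}|\le144T$, however close the points are to the boundary. Replace $e^{x}$ by its Taylor polynomial of degree $q=1100T$. The relative error is at most

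$$e^{288T}\Bigl(\frac{144eT}{q+1}\Bigr)^{q+1}\le e^{-10T}.$$

Expanding the powers of the inner product writes the approximate block as a sum of $\binom{q+K}K=\Phi^{\mathcal O(1)}$ explicit rank-one matrices. It can be applied on either side in time $(|I|+|J|)\Phi^{\mathcal O(1)}$. The terms with $i=j$ are evaluated and subtracted separately. This step takes time $n\Phi^{\mathcal O(1)}$.

*Step 4: targets with $R_j>T$.* For these targets, list $N_j(24R_j)$ and evaluate each weight directly. To count the listed pairs, fix a source $i$ and a scale $R>T$. Consider the targets $j$ with $R_j=R$ and $i\in N_j(24R)$.

Each of them satisfies $D(u_i\|u_j)\le72R$. Each also satisfies $D_{lj}>R/2$ for all $l\ne j$, because $N_j(R/2)=\{j\}$. Apply Proposition 3.3 with $R/2$ in place of $R$, with $A=144$, and with $\xi=\min_{l,k}u_{lk}\ge\exp(-n^{\mathcal O(1)})$. Then $\Lambda\le\log^*n+\mathcal O(1)$. No cell contains two of these targets, so there are at most $(336\Lambda)^K$ of them.

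Summing over sources and scales bounds the number of listed pairs by $n(\log^*n)^K\Phi^{\mathcal O(1)}$. Steps 2–4 give (8) within the stated time. $\square$

**Corollary 4.5.** *The estimator can be computed within $1/n$ in time $n^{1+\min(c,1)+o(1)}$, and in time $n\operatorname{polylog}n$ for fixed $K$. Under OVH, no smaller exponent is possible for any $c>0$.*

*Proof.* For $c<1$ we have $K=o(\log n)$, so $\Phi=n^{o(1)}$ and Theorem 4.4 applies. For fixed $K$, the factor $\Phi$ is polylogarithmic. For $c\ge1$, evaluate all pairs. The lower bound is Theorem 4.2 with $a=1$. $\square$

**Comparison with the Gaussian kernel.** The algorithm also applies to Gaussian weights. Take $d(x\|y)=(x-y)^2/2$ and $S_i=0$, and replace $\log u_j$ by $u_j$ in Step 3. Intervals of equal length then give Proposition 3.3 without the factor $\Lambda$. So the Gaussian leave-one-out estimator takes time $n^{1+o(1)}$ whenever $K=o(\log n)$. Under OVH, the Dirichlet kernel is polynomially more expensive for every $0<c<\infty$.

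## 5 Consistency with many classes

Fix $\zeta\ge1$. Let $\mathcal P_n$ be the set of laws of $(z,y)$ on $K(n)$ classes for which all $z_k\ge e^{-n}$ and $\|\eta(z)-\eta(z')\|_1\le\zeta\|z-z'\|_1$. The sample is i.i.d. The law may depend on $n$, so the negative result below does not contradict consistency at a fixed distribution.

**Theorem 5.1.**

1. *If $c<1$, the bandwidth $h=(\log n)^{-1}(\log\log^*n)^{-1/2}$ gives $\sup_{\mathcal P_n}\mathbb E|\widehat E-\operatorname{CE}_p^p|\to0$.*
2. *If $c>1$, there are laws in $\mathcal P_n$ with $\operatorname{CE}_p=0$ under which $\mathbb P\bigl(\inf_{h>0}\widehat E\ge16^{-p}/3\bigr)\to1$.*
3. *If $K=o(\log n)$, and in particular for every finite $c$, the binned estimator with suitable bins is consistent in the sense of part 1.*

*Proof of 1.* Put $\delta=1/\log\log^*n$, so that $m=\delta^{-1/2}\log n$. Every probability vector satisfies $D(0\|z)=1$. Apply Proposition 3.3 with $R=\delta$, $A=1/\delta$, $v=0$ and $\xi=e^{-n}$. It partitions the possible predictions into at most $n^{c+o(1)}$ cells, within which the KL divergence is at most $\delta$.

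Let $\rho=(1-c)/2$, and call $j$ *good* if its cell contains more than $n^\rho$ sample points. At most $n^{c+\rho+o(1)}=o(n)$ indices are not good. Both $m\delta$ and $K$ are $o(\log n)$. So for good $j$, inequality (3) gives

$$Z_j\ge n^{\rho-o(1)},\qquad\max_i\pi_{ij}\le n^{-\rho+o(1)}.$$

Conditionally on the predictions, the labels are independent. Hence

$$\mathbb E\Bigl[\bigl\|\textstyle\sum_{i\ne j}\pi_{ij}(y_i-\eta(z_i))\bigr\|_1\Bigm|z_1,\dots,z_n\Bigr]\le\sqrt{K\max_i\pi_{ij}}=o(1).$$

Sources with $\operatorname{KL}(z_i\|z_j)>4\sqrt\delta$ have $w_{ij}\le n^{-2+o(1)}$ by (3), so their total normalized weight is $o(1)$. For the other sources, Pinsker's inequality gives $\|\eta(z_i)-\eta(z_j)\|_1\le\zeta(8\sqrt\delta)^{1/2}=o(1)$.

Thus $\frac1n\sum_j\mathbb E\|\hat\eta_j-\eta(z_j)\|_1\to0$ uniformly over $\mathcal P_n$. Finally, $\frac1n\sum_j\|\eta(z_j)-z_j\|_p^p$ is an average of i.i.d. variables in $[0,2]$ with mean $\operatorname{CE}_p^p$.

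*Proof of 2.* Fix $c'\in(1,c)$, and apply Proposition 3.4 with $M=\lceil c'\log n/\log L\rceil$. Then $|\mathcal T|/n\to\infty$, and $K\ge M+4$ for large $n$. On $K-M-1$ classes, let $\lambda^\circ$ begin with $\frac34,\frac18$ and spread the remaining mass equally. Let $\lambda$ be $\lambda^\circ$ with its first two entries exchanged.

With probability $\frac12$, the prediction is $z^\circ=(\frac12\lambda^\circ,\frac12o)$. Otherwise it is $z^\sigma=(\frac12\lambda,\frac12\sigma)$ for a uniformly random tag $\sigma$. The label is drawn from the prediction. So $\eta(z)=z$, and the law belongs to $\mathcal P_n$.

For distinct tags $\sigma,\sigma'$ and large $n$,

$$\operatorname{KL}(z^\circ\|z^\sigma)\le\log6\le L/4\le\operatorname{KL}(z^{\sigma'}\|z^\sigma).$$

Next compare the terms $S$ in (2) for $z^\circ$ and $z^{\sigma'}$. Their first blocks are permutations of each other. On the next $M$ coordinates $z^\circ$ is no larger, and on the last it is larger by a factor of at most $2$. By Proposition 3.2, $S(z^\circ)\le S(z^{\sigma'})+\frac12\log2$. Therefore

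$$k_{\rm Dir}(z^\sigma;z^\circ)\ge k_{\rm Dir}(z^\sigma;z^{\sigma'})/\sqrt2\qquad\text{for every }h>0. \tag{11}$$

With probability tending to one, the sample has three properties, none of which involves $h$:

- A fraction $\frac12+o(1)$ of the points equal $z^\circ$.
- Among these, a fraction $\frac38+o(1)$ have label $e_1$.
- At least $n/3$ points carry a tag that occurs only once. This follows from Markov's inequality, since a given point's tag is repeated with probability at most $n/|\mathcal T|$.

Let $j$ be a point whose tag occurs once. The copies of $z^\circ$ all have the same weight for this target. By (11), their total normalized weight is at least $1/(1+\sqrt2)-o(1)$. For every $h$, the first coordinate of $\hat\eta_j$ is therefore at least $\frac{3}{8(1+\sqrt2)}-o(1)>\frac18$. The first coordinate of $z_j$ is $\frac1{16}$. So each such $j$ contributes at least $16^{-p}/n$ to $\widehat E$.

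*Proof of 3.* Put $\delta=K/\log n$, and use grid cubes of side $\delta/K$ as bins. They have $\ell_1$-diameter $\delta=o(1)$, and at most $(e+e/\delta)^K=n^{o(1)}$ of them meet the simplex. All but $o(n)$ sample points therefore lie in bins with at least $\sqrt n$ points. The argument of part 1 applies, with uniform weights on the bin of $z_j$ in place of $\pi_{ij}$. $\square$

## 6 Conclusion

Under SETH, the worst-case time to evaluate $ECE^{KDE}$ within $1/n$ has exponent exactly $1+\min(c,1)$ for every $c>0$, and almost linear time suffices for $c=0$. The quadratic cost is thus unavoidable once the number of classes reaches about $\log n/\log\log^*n$. Beyond the same threshold, no bandwidth makes the estimator uniformly consistent over $\mathcal P_n$. We have not determined the exact exponent for accuracies $n^{-a}$ with $a<1$, the complexity for bandwidths above $(\log n)^{-3}$, or consistency at $c=1$.

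## A Additional derivations

### A.1 Proof of Lemma 4.1

Let $g=\lceil(\log\log n)^{1/3}\rceil$, $B=g^3+1$ and $V=B^{2g^2}=(\log n)^{o(1)}$. Pad the vectors with zeros, and split them into $G=\mathcal O(\log n/g^3)$ groups of $g^3$ bits. Index the bits of group $t$ as $x_{t,k,l}$, with $1\le k\le g$ and $0\le l<g^2$. Define $U_t,U'_t\in\mathbb Z^g$ by

$$U_{t,k}=\sum_lx_{t,k,l}B^l,\qquad U'_{t,k}=\sum_lx'_{t,k,l}B^{g^2-1-l}.$$

As a polynomial in $B$, the number $\langle U_t,U'_t\rangle$ has coefficients at most $g^3<B$. So it is less than $V$, and its base-$B$ digit at position $g^2-1$ is the inner product of the two groups.

Let $\mathcal V$ consist of the vectors $\nu\in\{0,\dots,V-1\}^G$ whose entries all have a zero at that digit. Then $|\mathcal V|\le V^G=\exp(\mathcal O(\log n\cdot(\log g)/g))=n^{o(1)}$. Set

$$\phi(x)=\bigl(0,\ 2\,(U_t,1)^{\otimes2}\text{ for }t\le G\bigr),\qquad\chi_\nu(x')=\bigl(1,\ (U'_t,-\nu_t)^{\otimes2}\text{ for }t\le G\bigr).$$

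Then

$$\langle\phi(x),\chi_\nu(x')\rangle=2\sum_t\bigl(\langle U_t,U'_t\rangle-\nu_t\bigr)^2,$$

which gives all three claims. The dimension is $r=1+G(g+1)^2=\mathcal O(\log n/g)$, and $W=2V^2$ bounds the entries. $\square$

### A.2 Proof of Lemma 4.3

Membership in a box is a conjunction of $2K$ comparisons. After changing signs, each says that a number attached to the point is at most a number attached to the box.

Take one comparison. Sort the points and boxes together by these numbers, with points first in ties, and split the list into halves. Recurse within each half, keeping all comparisons. Also recurse on the points of the first half and the boxes of the second half, dropping this comparison. When no comparison remains, output the current points and boxes as a product set. A subproblem with at most one item outputs nothing. Every incident pair is output exactly once, and no other pair is output.

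Consider an item in a subproblem of size at most $2^l$ with $k$ comparisons. It enters at most one child with parameters $(l-1,k)$ and at most one with parameters $(l,k-1)$. By induction, it occurs in at most $2\binom{l+k}k-1$ subproblems. For $l=\lceil\log_22n\rceil$ and $k=2K$, this is $\Phi^{\mathcal O(1)}$. Sorting costs a further logarithmic factor. $\square$

### A.3 Finite precision

On the ranges used here, $\exp$, $\log$ and $\log\Gamma(1+\cdot)$ can be evaluated to $P$ bits in time polynomial in $P$ and $\log n$ (Brent and Zimmermann, 2010, Chapter 4).

The numbers $\log u_{ik}$ have magnitude $n^{\mathcal O(1)}$. We compute them to additive error $2^{-P}$ directly from the logits, after subtracting the largest logit of each point. We also compute nonnegative approximations $\tilde u_{ik}$ of $u_{ik}$ to that error. On $[0,n^{\mathcal O(1)}]$, both $x\log x$ and $s(x)$ are $\frac12$-Hölder with constant $n^{\mathcal O(1)}$. Hence each $D_{ij}$ and $S_i$ is available within $n^{\mathcal O(1)}2^{-P/2}$.

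To obtain (9), sort by the values $\tilde u_{ik}$. Take $P$ large enough that rounding and evaluation each change $d$ by at most $1/10$. On each side of $j$, binary search finds a position with computed value at most $(l+\frac32)\tau$ whose outward neighbour, if there is one, exceeds that value. By convexity, the indices between the two positions found have $d\le(l+\frac32)\tau+\frac15$, and all others have $d\ge(l+\frac32)\tau-\frac15$. Since $\tau\ge1$, this gives (9).

In Step 3 of Theorem 4.4, every monomial and every prefactor has magnitude at most $n^{\mathcal O(T)}$, and $Z_j\ge e^{-7T}$. In Step 4, we subtract the largest listed log-weight with $i\ne j$ before exponentiating, which leaves the normalized weights unchanged. So $P=T^{\mathcal O(1)}$ bits keep the total rounding error in (8) below $\varepsilon Z_j/4$. This costs a factor $T^{\mathcal O(1)}=\Phi^{\mathcal O(1)}$.

### A.4 The gradient

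Write

$$\ell_{ij}=\log k_{\rm Dir}(z_j;z_i)=m\langle z_i,\log z_j\rangle-\sum_k\log\Gamma(mz_{ik}+1)+\text{const}.$$

Let $g_j$ be the gradient of $\|\cdot\|_p^p$ at $\hat\eta_j-z_j$. The explicit dependence of $\widehat E$ on $z_j$ contributes $-g_j/n$, and

$$\frac{\partial\widehat E}{\partial\ell_{ij}}=\frac1n\,\pi_{ij}\,\langle g_j,\,y_i-\hat\eta_j\rangle .$$

The derivative of $\ell_{ij}$ with respect to a logit of $i$ or of $j$ is a sum of $\mathcal O(K)$ products of a function of $i$ and a function of $j$. Each factor has magnitude $n^{\mathcal O(1)}$. The full gradient therefore requires $K^{\mathcal O(1)}$ multiplications of $\pi$ or its transpose by vectors with polynomially bounded entries. For $p>1$, the gradient of $\|\cdot\|_p^p$ is Hölder continuous on bounded sets. So (8), with a polynomially smaller $\varepsilon$, gives the required accuracy.
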